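# On colouring graphs with few triangles on each edge

Claude

*Autonomous unpublished manuscript*

Let $G$ have $n$ vertices and maximum degree at most $\Delta$, and let $H_v$ be the subgraph induced by the neighbours of $v$. We prove that if every $H_v$ has maximum degree at most $\gamma$, then $\chi(G)\le\gamma+o(\Delta)$ as $\Delta\to\infty$. This is best possible up to the error term, and it assumes nothing about the common neighbours of non-adjacent vertices. More generally, for fixed $s$, it suffices that all but $o(\Delta^s)$ of the $s$-cliques in each $H_v$ have at most $\gamma$ common neighbours in $G$. With $\gamma+\epsilon\Delta$ colours and $\Delta$ large there are at least $(\Delta/C)^n$ colourings, where $C=C(\epsilon,s)$. The results extend to list colouring when $\Delta\ge C\ln n$. The proof uses Glauber dynamics on independent sets with self-adjusting rates.

**Keywords:** Graph Colouring, Locally Sparse Graphs, Counting Colourings, Markov Chains

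## 1 Introduction

Let $G=(V,E)$ be an $n$-vertex graph of maximum degree at most $\Delta$, and write $H_v=G[N(v)]$. A recurring question in graph colouring is how much is gained when the graphs $H_v$ are sparse. Frieze and Vera [5] showed that if their average degrees are a small fraction of $\Delta$, and $\Delta$ is at least a large multiple of $\ln n$, then Glauber dynamics on $q$-colourings mixes rapidly for $q$ down to about $1.763\Delta$. Their main step is a lower bound on the number of colours available at a vertex. Polynomial mixing is now known on all graphs for $q\ge\Delta+2$; see Mizgerd [13]. This leaves the range $q\le\Delta$, where the first question is how many colours local sparsity allows us to save.

Suppose that every $H_v$ has maximum degree at most $\zeta\Delta$, for a constant $\zeta$. Alon, Krivelevich and Sudakov [1] proved that $\chi(G)=O(\Delta/\log(1/\zeta))$. Vu [17] extended this to lists, and Pirot and Hurley [15] sharpened the constant. Hurley, de Joannis de Verclos and Kang [8] obtained strong bounds for $\zeta$ near $1$. These results use only the number of edges in $H_v$.

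Vu [17] conjectured that lists of size $(\zeta+o(1))\Delta$ suffice if *every two* vertices, adjacent or not, have at most $\zeta\Delta$ common neighbours. He was motivated by Kahn's theorem [11] on linear hypergraphs. Kelly, Kühn and Osthus [12] proved the conjecture for unions of nearly disjoint graphs. Under Vu's hypothesis, Bradshaw, Dhawan, Methuku and Wigal [2] proved that $\chi(G)\le(\zeta^{1/32}+o(1))\Delta$ for small $\zeta$.

Vu's hypothesis is more than local sparsity. It fails for $K_{\Delta,\Delta}$, in which the graphs $H_v$ have no edges at all. We show that the conjectured number of colours is enough under a condition on the graphs $H_v$ alone.

**Theorem 1.1** *For every $\epsilon>0$ there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $\gamma\ge0$. If $G$ has maximum degree at most $\Delta$ and every $H_v$ has maximum degree at most $\gamma$, then $\chi(G)\le\gamma+\epsilon\Delta$.*

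The hypothesis says that each edge lies in at most $\gamma$ triangles. The clique $K_{\gamma+2}$ shows that the main term is optimal. Triangle-free graphs with chromatic number $\Omega(\Delta/\log\Delta)$ show that an error term is needed.

Maximum degree cannot be replaced by average degree here. Take a triangle-free $d$-regular graph with independence ratio $O(\log d/d)$, where $d$ is a large constant, and replace each vertex by a $t$-clique. Then $\Delta<(d+1)t$ and each $H_v$ has average degree at most $3t$, but $\chi=\Omega(td/\log d)$.

We can, however, allow a sparse set of exceptional edges, and we can replace edges by larger cliques. Fix $s\ge1$, and call an $s$-clique *heavy* if its vertices have more than $\gamma$ common neighbours in $G$. Let $\mathcal G_s(\Delta,\gamma,\delta)$ be the class of graphs of maximum degree at most $\Delta$ in which each $H_v$ contains at most $\delta\Delta^s$ heavy $s$-cliques.

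**Theorem 1.2** *For every integer $s\ge1$ and every $\epsilon>0$ there are $\delta,C>0$ such that the following holds. Let $\Delta\ge C$, $\gamma\ge0$ and $G\in\mathcal G_s(\Delta,\gamma,\delta)$. Give each vertex a list of at least $\gamma+\epsilon\Delta$ colours, with at most $e^{\Delta/C}$ different lists in all. Then there is a random proper colouring $\sigma$ from these lists such that*
$$\Pr(\sigma(v_1)=c_1,\dots,\sigma(v_k)=c_k)\le(C/\Delta)^k$$
*for all distinct vertices $v_1,\dots,v_k$ and all colours $c_1,\dots,c_k$. In particular, there are at least $(\Delta/C)^n$ proper colourings from the lists.*

The restriction on the number of lists always holds for ordinary colouring, and it holds for arbitrary lists when $\Delta\ge C\ln n$. We have not removed it. Our proof gives no explicit values of $\delta$ and $C$.

The case $s=2$ gives Theorem 1.1. It therefore gives Vu's bound for the chromatic number, and for the list chromatic number when $\Delta\ge C\ln n$. It also contains the Pippenger–Spencer theorem [14]. Indeed, in a hypergraph of bounded rank, degree at most $D$ and codegrees $o(D)$, two edges that meet in one vertex have $D+o(D)$ common neighbours at most, and each edge meets only $o(D)$ others in two or more vertices. Taking $\gamma=0$ recovers the qualitative bound $\chi=o(\Delta)$ for $K_r$-free graphs [10] and for graphs whose neighbourhoods have average degree $o(\Delta)$ [1].

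We generate each colour class by Glauber dynamics in which a vertex raises its rate when its occupation probability is too low. As in [5], the main task is to bound availability from below. We divide a neighbourhood into large cliques, a part with no large clique, and a small remainder. On the cliques we use the weak correlations of a chain run for bounded time. On the second part we use approximate equilibrium, in the spirit of Shearer [16].

Rates tuned to target marginals appear in Jiang and Walrand [9] and in online contention resolution [4]. The free energy argument in Lemma 3.1 goes back to Holley [7]. The weight bands and the fixed point argument in Lemma 2.3 are adapted from Deng, Tang and Yang [3]. So is the plan of the colouring rounds, which they credit to Bowen, Máthé and Pikhurko.

## 2 Preliminaries

We fix $s$ and drop it from the notation $\mathcal G_s$. The class $\mathcal G(\Delta,\gamma,\delta)$ is closed under induced subgraphs and disjoint unions, and it grows with $\gamma$ until $\gamma=\Delta$. After rescaling $\epsilon$, it is enough to prove Theorem 1.2 when $K=1/\epsilon\ge100$ is an integer, $\epsilon\Delta\le\gamma\le\Delta$, and every list has size $\lceil(1+27\epsilon)\gamma\rceil$. We assume this from now on. All constants may depend on $s$ and $\epsilon$, but not on $G$, $\Delta$ or $\gamma$. Put $p=(1-\epsilon)/\gamma$, so that
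$$p\gamma=1-\epsilon,\qquad 1/2\le p\Delta\le K.$$

A vertex $v$ is *available* for an independent set $I$ if $I$ contains neither $v$ nor a neighbour of $v$. Fix $\theta\in[0,1]^V$ and an integer $\Lambda\ge1$. Let $h$ equal $\Lambda$ on $(-\infty,1-\epsilon]$, equal $1$ on $[1,\infty)$, and be linear in between.

Our chain $(I_t)$ runs in continuous time from $I_0=\emptyset$. Each vertex of $I_t$ leaves at rate $1$, and each available vertex $v$ enters at rate
$$\lambda_v(t)=\theta_v\,p\,h(m_v(t)/p),\qquad\text{where } m_v(t)=\Pr(v\in I_t).$$
The forward equation for the law $\mu_t$ is a differential equation with a locally Lipschitz right side. Any solution is the law of a Markov chain with bounded time-dependent rates, and so stays in the probability simplex. There is therefore a unique solution for all $t\ge0$, and it is continuous in $\theta$. Note that the rates $\lambda_v(t)\le p\Lambda$ are deterministic. Different components of $G$ evolve independently, and vertices with $\theta_v=0$ play no part.

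Let $f_v(t)$ be the probability that $v$ is available. Then $m_v'=\lambda_vf_v-m_v$, which is nonpositive when $m_v\ge p$. Hence
$$m_v(t)\le p,\qquad |m_v'(t)|\le p\Lambda. \tag{1}$$

The following estimate is proved in Section 3.

**Proposition 2.1** *For every $\eta>0$ there is an integer $B_0$ with the following property. Let $\Delta\ge B_0$, $G\in\mathcal G(\Delta,\gamma,1/B_0)$ and $\theta\in[0,1]^V$. Then there are $\Lambda,t\le B_0$ for which at most $\eta|V|$ vertices $v$ have both $\theta_v=1$ and $m_v(t)<(1-\epsilon)p$.*

In the rest of this section we deduce Theorem 1.2 from it. We begin with the consequences of running the chain for bounded time.

**Lemma 2.2** *Suppose that $K\Lambda t\le b$, and let $I=I_t$.*

*(a) $\Pr(J\subseteq I)\le(b/\Delta)^{|J|}$ for all $J\subseteq V$.*

*(b) There is a nonnegative symmetric matrix $\Gamma$, with row sums at most $2be^{2b}$, such that for all $A,A'\subseteq V$,*
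$$|\mathrm{Cov}(1_{I\cap A=\emptyset},1_{I\cap A'=\emptyset})|\le\frac1\Delta\sum_{y\in A,\ y'\in A'}\Gamma(y,y').$$

*(c) There are independent variables $(\xi_v)_{v\in V}$, a constant $r=r(b)$ and a random set $I'\subseteq I$ such that, for each $v$, we have $\Pr(v\in I\setminus I')\le\epsilon p$, and the event $v\in I'$ depends only on the variables within distance $r$ of $v$.*

**Proof** Let $\xi_v$ consist of two independent Poisson processes on $[0,t]$: *proposals* with intensity $\lambda_v$, and *removals* with intensity $1$. At a proposal $v$ enters if it is available, and at a removal it leaves if it is present. Each vertex has a proposal with probability at most $p\Lambda t\le b/\Delta$, which gives (a).

A *trail* of length $k$ is a walk $v_1,\dots,v_k$ together with a proposal at each $v_i$, at strictly decreasing times. The expected number of trails along a given walk is at most $(b/\Delta)^k/k!$. Let $D(A)$ consist of $A$ and the neighbours of the last vertices of all trails that start in $A$.

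Whether the last proposal of such a trail is accepted depends only on earlier removals and accepted proposals at its vertex and the neighbours of that vertex. Each of these earlier proposals also ends a trail from $A$. By induction on time, changing $\xi$ outside $D(A)$ changes neither $D(A)$ nor $I\cap A$. Removals at vertices without proposals are also irrelevant.

For (c), let $I'$ be the set of $v\in I$ at which no trail of length $r$ starts. Such a trail exists with probability at most $b^r/(r!\Delta)$, and this is at most $\epsilon p$ for large $r$.

For (b), let $M$ be the adjacency matrix of $G$. Counting trails gives
$$\Pr(x\in D(A))\le(e^{bM/\Delta}1_A)(x).$$
The event $x\in D(A)$ does not depend on $\xi_x$, since for $x\notin A$ a shortest trail witnessing it avoids $x$.

Let $\xi'$ be an independent copy of $\xi$. Compute $D=D(A)$ from $\xi$ and $D'=D(A')$ from $\xi'$. Let $\xi''$ agree with $\xi$ on $D$ and with $\xi'$ elsewhere. For each set $S$ the event $D=S$ depends only on $\xi|_S$, so $\xi''$ has the law of $\xi$.

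Write $\phi,\psi$ for the two indicators in (b). Then $\phi(\xi'')=\phi(\xi)$. Also $\psi(\xi'')=\psi(\xi')$, unless some $x\in D\cap D'$ has a proposal in $\xi$ or $\xi'$. Thus
$$|\mathrm{Cov}(\phi,\psi)|\le\frac{2b}{\Delta}\sum_x\Pr(x\in D)\Pr(x\in D'),$$
and we may take $\Gamma=2b\,e^{2bM/\Delta}$. □

Call a random independent set $I$ *$B$-local* if it has the following two properties.

- $\Pr(J\subseteq I)\le(B/\Delta)^{|J|}$ for all $J\subseteq V$.
- There are independent variables $(\xi_v)_{v\in V}$ such that each event $v\in I$ depends only on the variables within distance $B$ of $v$.

Proposition 2.1 serves most vertices. We next serve all of them with a bounded number of local sets.

**Lemma 2.3** *There is an integer $B$ such that if $\Delta\ge B$ and $G\in\mathcal G(\Delta,\gamma,1/B)$, then $G$ has $B$-local random independent sets $I^{(1)},\dots,I^{(B)}$ with*
$$\frac1B\sum_{j=1}^B\Pr(v\in I^{(j)})\ge\frac{1-18\epsilon}{\gamma}\qquad\text{for every }v\in V.$$

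**Proof** Put $F=K^2$, and take $B_0$ from Proposition 2.1 with $\eta=\epsilon F^{-K}$. Let $\Omega$ be the finite set of pairs $\omega=(\Lambda,t)$ such that $\Lambda,t\le B_0$ and $t$ is a multiple of $\epsilon/B_0$. By (1), the proposition holds with $(\Lambda,t)\in\Omega$ if we replace $(1-\epsilon)p$ by $(1-2\epsilon)p$.

Let $z$ be a probability vector on $V$, to be chosen later. Put $w_v=z_v+1/n$ and $x_v=\log_Fw_v$, so that $\sum_vw_v=2$. For $j\in\mathbb Z$ define
$$\theta^j_v=\max\{0,\ \min\{1,\ x_v-j,\ j+K-1-x_v\}\},\qquad V_j=\{v:\theta_v^j>0\}.$$
Only a fixed finite set of the *bands* $V_j$ can be nonempty as $z$ varies. Each $v$ lies in at most $K$ bands, and has $\theta_v^j=1$ for at least $K-3$ values of $j$.

Let $m_v^j(\omega)$ be the occupation probability of $v$ for the parameters $\theta^j,\omega$. Put
$$y_v(\omega)=\frac1{Kp}\sum_jm_v^j(\omega)\in[0,1],\qquad \Psi(\omega)=\sum_vw_v(1-y_v(\omega)).$$
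These quantities are continuous in $z$.

We claim that $\Psi(\omega)\le12\epsilon$ for some $\omega\in\Omega$. Apply the proposition to a disjoint union in which the number of copies of $(G[V_j],\theta^j)$ is proportional to $F^j$. This gives $\omega$ such that the sets
$$Z_j=\{v:\theta_v^j=1,\ m_v^j(\omega)<(1-2\epsilon)p\}$$
satisfy $\sum_jF^j|Z_j|\le\eta\sum_jF^j|V_j|$. Since $F^j\le w_v\le F^{j+K}$ on $V_j$, we get
$$\sum_j\sum_{v\in Z_j}w_v\le 2K\eta F^K=2.$$
As $y_v(\omega)\ge1-5\epsilon-\epsilon|\{j:v\in Z_j\}|$, the claim follows.

Let $\pi$ be the distribution on $\Omega$ proportional to $(13\epsilon-\Psi(\omega))_+$. Define
$$g_v=p\sum_{u\in N(v)}\frac{w_u}{Fw_v},\qquad \ell_v=1-\sum_\omega\pi(\omega)y_v(\omega)+g_v.$$
Each $\ell_v$ is nonnegative and continuous in $z$. Since $\sum_vw_vg_v\le2p\Delta/F\le2\epsilon$, we have
$$\sum_vz_v\ell_v\le\sum_vw_v\ell_v\le15\epsilon. \tag{2}$$

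Put $d_v=(\ell_v-15\epsilon)_+$. By Brouwer's theorem the map $z\mapsto(z+d)/(1+\sum_vd_v)$ has a fixed point, and there $d=(\sum_vd_v)z$. If $d\ne0$, then $\ell_v>15\epsilon$ throughout the support of $z$, contrary to (2). So this $z$ has $\ell_v\le15\epsilon$ for all $v$, and we fix it.

Given $\omega$ and a residue $i$ modulo $K$, the bands $V_j$ with $j\equiv i$ are disjoint. Run their chains independently, and take the union of the sets $I'$ from Lemma 2.2(c), with $b=KB_0^2$. Delete each vertex of the union that has a neighbour in the union belonging to a higher band. The result $I^{i,\omega}$ is an independent set, and it is $B$-local if $B$ is large.

A neighbour $u$ of $v$ in a higher band has $w_u\ge Fw_v$, so $v$ has at most $g_v/p$ such neighbours. By (1) and independence between bands,
$$\Pr(v\in I^{i,\omega})\ge\sum_{j\equiv i}m_v^j(\omega)-\epsilon p-pg_v.$$
Averaged over a uniform $i$ and over $\omega\sim\pi$, the right side is $p(1-\ell_v-\epsilon)\ge(1-16\epsilon)p$.

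Finally, list each $I^{i,\omega}$ exactly $\lfloor B\pi(\omega)/K\rfloor$ times, and pad the list with empty sets to length $B$. For $B\ge K^2|\Omega|$ the rounding costs at most $\epsilon p$. Since $(1-17\epsilon)p\ge(1-18\epsilon)/\gamma$, the lemma follows. □

We use the local lemma in the following form [6]. Consider finitely many bad events determined by independent variables. Suppose that each has probability at most $1/(e(d+1))$ and shares variables with at most $d$ others. Then with positive probability none occurs. Moreover, if an event shares variables with at most $kd$ bad events, then conditioning on no bad event multiplies its probability by at most $e^k$.

**Proof of Theorem 1.2** Put $x=1-\epsilon+20\epsilon^2$, $\Delta_i=x^i\Delta$ and $\gamma_i=x^i\gamma$. Fix $N$ with $x^N\le\epsilon^2/8$, and let $\delta=x^{Ns}/B$.

We first split the colours into classes $(i,j)$, for $0\le i<N$ and $1\le j\le B$, and one last class. We require each list to contain at least $\epsilon\gamma_i/B$ colours of class $(i,j)$ and at least $\epsilon\gamma$ of the last class. These demands sum to at most
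$$\frac{\gamma}{1-20\epsilon}+\epsilon\gamma\le(1+26\epsilon)\gamma.$$
Assign the colours independently, with probabilities proportional to the demands. By Chernoff's bound a given list fails with probability $e^{-\Omega(\Delta)}$, so a suitable split exists if $C$ is large. This is our only use of the bound on the number of lists.

Let $G_i$ be the graph induced by the vertices that are uncoloured before round $i$. We maintain two conditions.

- $G_i$ has maximum degree at most $\Delta_i$.
- Every $s$-clique of $G_i$ that is not heavy in $G$ has at most $\gamma_i$ common neighbours in $G_i$.

They imply that $G_i\in\mathcal G(\Delta_i,\gamma_i,1/B)$.

In round $i<N$, apply Lemma 2.3 to $G_i$ with parameters $\Delta_i,\gamma_i$. For each colour $c$ of class $(i,j)$ take an independent copy $J_c$ of $I^{(j)}$. A vertex $v$ receives the least such colour $c$ in its list with $v\in J_c$, if there is one. This extends the proper partial colouring.

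Consider $\ell=\lceil\Delta^{1/3}\rceil$ distinct vertices of $G_i$. Apply the second Bonferroni inequality to each colour separately. As lists have size at most $2\Delta$, the probability that all $\ell$ vertices stay uncoloured is at most
$$\exp\{-\ell\epsilon(1-18\epsilon)+2\Delta\ell^2(B/\Delta_i)^2\}\le(x-\epsilon^2)^\ell.$$
Now let $a\in\{\Delta_i,\gamma_i\}$, and take a set of at most $a$ vertices. By Markov's inequality for ordered $\ell$-tuples, more than $xa$ of them stay uncoloured with probability at most
$$\left(\frac{(x-\epsilon^2)a}{xa-\ell}\right)^\ell=e^{-\Omega(\Delta^{1/3})}.$$

Make this a bad event for each neighbourhood and each common neighbourhood that appears in our two conditions. Regard all the randomness at one vertex as a single variable. Each bad event depends only on a ball of radius $B+1$, and the variables in any such ball affect at most $d=\Delta^{O(1)}$ bad events. The local lemma therefore applies, and we condition on no bad event.

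The two conditions then hold for $i+1$. Also, given the earlier rounds, $k$ specified vertices receive specified colours of this round with probability at most $(eB/\Delta_i)^k$.

The graph $G_N$ has maximum degree at most $\epsilon\gamma/8$. Let each of its vertices choose uniformly from $q'=\lceil\epsilon\gamma\rceil$ colours of the last class in its list. An edge is monochromatic with probability at most $1/q'$, so the local lemma applies with $d=q'/4$. After conditioning, the colouring is proper, and $k$ specified choices have probability at most $(e/q')^k$.

Each colour belongs to one predetermined round. Multiplying the bounds over the rounds proves the theorem. □

## 3 Bounding the probability that a vertex is available

We now prove Proposition 2.1. The aim is a lower bound on $f_v$, for most $v$, that does not depend on $\Lambda$. We omit the time $t$ from the notation when it is fixed. The failure of detailed balance at $u$ is measured by
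$$e_u=\sum_{I:\ u\text{ available}}|\lambda_u\mu(I)-\mu(I+u)|.$$
For any function $\varphi\ge0$ on independent sets,
$$\big|\lambda_u\mathbf E[\varphi(I+u);\,u\text{ available}]-\mathbf E[\varphi(I);\,u\in I]\big|\le e_u\max\varphi. \tag{3}$$
In particular $\lambda_uf_u\le p+e_u$.

**Lemma 3.1** *For every $T>0$ there is $t\in(0,T)$ at which $\sum_ue_u\le np\Lambda\sqrt{2/T}$.*

**Proof** Discard the vertices with $\theta_v=0$, which have $e_v=0$. Then $\mu_t(I)>0$ for all independent sets $I$ and all $t>0$. Define
$$\Phi(t)=\sum_I\mu_t(I)\ln\frac{\mu_t(I)}{\prod_{v\in I}\theta_vp}-\sum_v\int_0^{m_v(t)}\ln h(x/p)\,dx.$$
This is continuous, and $\Phi(0)=0$. By Jensen's inequality the first sum is at least $-\ln(1+p)^n\ge-np$. So (1) gives
$$\Phi(T)\ge-np(1+\ln\Lambda)\ge-np\Lambda.$$

For each pair $(I,v)$ with $v$ available, write $x=\lambda_v\mu(I)$ and $y=\mu(I+v)$. The net flow from $I$ to $I+v$ is $x-y$. Summing over these pairs,
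$$-\Phi'=\sum(x-y)\ln\frac xy\ge\sum\frac{(x-y)^2}{x+y}.$$
At some $t\in(0,T)$ we have $-\Phi'\le np\Lambda/T$. Since $\sum(x+y)\le2np\Lambda$, the Cauchy–Schwarz inequality completes the proof. □

The next lemma is where the bound $\gamma$ on common neighbourhoods is used. Put
$$\kappa=\frac{\epsilon}{16}e^{-16sK^4}.$$
It is essential that $\kappa$ does not depend on the constant $b$ below.

**Lemma 3.2** *For all $b,d\ge1$ there is $m_0$ with the following property. Let $I$ be a random subset of $V$ with $\Pr(v\in I)\le p$ for all $v$ and $\Pr(J\subseteq I)\le(b/\Delta)^{|J|}$ for all $J$. Let $|Y|\le d\Delta$, and let $A_1,\dots,A_m\subseteq Y$ be sets of size at most $\Delta$, any $s$ of which (with distinct indices) have at most $\gamma$ common elements. Then fewer than $m_0$ indices $i$ have $\Pr(I\cap A_i=\emptyset)<\kappa$.*

**Proof** Let $\ell\ge s$ be large in terms of $b$ and $d$, and suppose that there are $m_0$ such indices. Colour each pair $\{i,j\}$ by $\lfloor\ell|A_i\cap A_j|/\Delta\rfloor$. If $m_0$ is large, Ramsey's theorem gives $\ell$ of these indices, say $1,\dots,\ell$, whose pairs all have one colour. Define
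$$W=\frac1\ell\sum_{i\le\ell}1_{A_i},\qquad P(J)=\frac1\ell|\{i\le\ell:A_i\cap J=\emptyset\}|,\qquad P^*(J)=\prod_{y\in J}(1-W(y)).$$
We will show that $\mathbf E\,P(I\cap Y)\ge\kappa$, which is a contradiction.

We first bound $P^*$ from below. Put $\beta=\epsilon^2/(4s)$ and $Z=\{y:W(y)>1-\beta\}$. Since $\sum_yW(y)\le\Delta$, we have $|Z|\le2\Delta$. If we choose $s$ of the $\ell$ sets at random without replacement, each $y\in Z$ lies in all of them with probability at least $1-s\beta$. Hence $(1-s\beta)|Z|\le\gamma$, and so $|Z|\le\gamma+\epsilon^2\Delta/2$. It follows that
$$\Pr(I\cap Z=\emptyset)\ge1-p|Z|\ge\epsilon/2.$$

By Markov's inequality, $\sum_{y\in I}W(y)>4K^2$ has probability at most $\epsilon/4$. Likewise, with $k_0=8dK^2$, the event $|I\cap Y|>k_0$ has probability at most $\epsilon/8$. Outside $Z$ we have $1-W\ge e^{-W/\beta}$. Therefore
$$\mathbf E[P^*(I\cap Y);\,|I\cap Y|\le k_0]\ge\frac\epsilon8e^{-4K^2/\beta}=2\kappa. \tag{4}$$

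We next compare $P$ with $P^*$. The matrix $(|A_i\cap A_j|)_{i,j\le\ell}$ is a constant matrix plus a symmetric matrix whose absolute row sums are at most $2\Delta$. So if $z\in[0,1]^\ell$ has mean $\bar z$, then
$$\Big\|\frac1\ell\sum_iz_i(1_{A_i}-W)\Big\|_2^2=\Big\|\frac1\ell\sum_i(z_i-\bar z)1_{A_i}\Big\|_2^2\le\frac{2\Delta}\ell.$$
Take $z_i=1_{A_i\cap J=\emptyset}$ and apply the Cauchy–Schwarz inequality. For every $J$ this gives
$$\sum_{y\in Y}|P(J\cup\{y\})-(1-W(y))P(J)|\le\Delta\sqrt{2d/\ell}.$$
Adding the elements of $J$ one at a time, we obtain
$$\sum_{J\subseteq Y,\ |J|=k}|P(J)-P^*(J)|\le kd^{k-1}\Delta^k\sqrt{2d/\ell}.$$

Now $\Pr(I\cap Y=J)\le(b/\Delta)^{|J|}$. So replacing $P^*$ by $P$ changes the left side of (4) by at most
$$\sqrt{2d/\ell}\,\sum_{k\le k_0}kb^kd^{k-1}.$$
This is at most $\kappa$ when $\ell$ is large. □

Call a clique *light* if it contains no heavy $s$-clique. Let $U_u$ be the event that $I\cap N(u)=\emptyset$. On average over a large light clique, no event of appreciable probability can make the events $U_u$ much more likely.

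**Lemma 3.3** *For all $b\ge1$ and $\tau>0$ there is $R_0$ with the following property. Let $I=I_t$ with $K\Lambda t\le b$, and let $Q$ be a light clique with $|Q|\ge R_0$. Then for any numbers $x_u\in[0,1]$ and any event $\mathcal E$,*
$$\sum_{u\in Q}x_u\Pr(U_u\cap\mathcal E)\le\frac{\Pr(\mathcal E)}\kappa\sum_{u\in Q}x_u\Pr(U_u)+\tau|Q|.$$

**Proof** Let $W(y)$ be the fraction of $Q$ that is adjacent to $y$, and let $Y_i=\{y:W(y)>2^{-i}\}$. Since $\sum_yW(y)\le\Delta$, we have $\sum_{i\ge1}2^{-i}|Y_i|\le2\Delta$. Given an integer $\ell$, we can therefore choose $i\in[\ell,2\ell)$ with $2^{-i}|Y_i|\le2\Delta/\ell$. Put $Y=Y_i$, and note that $|Y|\le4^\ell\Delta$.

Let $\phi_u$ indicate that $I$ misses $N(u)\cap Y$, and let $\psi_u$ indicate that $I$ misses $N(u)\setminus Y$. Then $1_{U_u}=\phi_u\psi_u$. Put $\psi=|Q|^{-1}\sum_{u\in Q}x_u\psi_u$ and $g=2be^{2b}$. Lemma 2.2(b) gives
$$\mathrm{Var}\,\psi\le\frac1\Delta\sum_{y,y'\notin Y}W(y)\Gamma(y,y')W(y')\le g2^{-i}\le\frac g\ell$$
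and
$$\frac1{|Q|}\sum_{u\in Q}|\mathrm{Cov}(\phi_u,\psi_u)|\le\frac1\Delta\sum_{y\in Y,\ y'\notin Y}\Gamma(y,y')W(y')\le\frac{2g}\ell.$$

The first bound yields
$$\frac1{|Q|}\sum_{u\in Q}x_u\Pr(U_u\cap\mathcal E)\le\mathbf E[\psi;\mathcal E]\le\Pr(\mathcal E)\,\mathbf E\psi+\sqrt{g/\ell}.$$
Since $Q$ is light, Lemma 3.2 applies to the sets $N(u)\cap Y$ with $d=4^\ell$. Thus $\mathbf E\phi_u\ge\kappa$ for all but at most $m_0$ vertices $u\in Q$. The second bound now yields
$$\frac1{|Q|}\sum_{u\in Q}x_u\Pr(U_u)\ge\kappa\Big(\mathbf E\psi-\frac{m_0}{|Q|}\Big)-\frac{2g}\ell.$$
Together these prove the lemma with
$$\sqrt{g/\ell}+\frac{2g}{\kappa\ell}+\frac{m_0}{R_0}$$
in place of $\tau$. Choose $\ell$ large, and then $R_0$ large. □

Now fix a vertex $v$. Repeatedly remove from $N(v)$ a largest light clique, until no nonempty light clique is left. Let $N_r(v)$ be the union of the removed cliques that have at least $r$ vertices. Then $N(v)\setminus N_r(v)$ contains no light $r$-clique. Put
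$$X=|I\cap N(v)|,\qquad a_k=\Pr(X=k).$$

**Lemma 3.4** *Fix $\Lambda,T\ge1$, and take $R_0$ from Lemma 3.3 with $b=K\Lambda T$ and $\tau=\Lambda^{-2}$. Fix integers $s<r\le R$ with $R\ge R_0$. Let $G\in\mathcal G(\Delta,\gamma,\delta)$, with $\Delta$ large and $\delta$ small in terms of these constants. If $t\le T$ and $\sum_{u\in N(v)}e_u\le1/\Lambda$, then for $0\le k<2K$,*
$$a_{k+1}\le2K(r+\kappa^{-1})\sqrt{a_k}+p|N_r(v)\setminus N_R(v)|+\frac{2K}\Lambda. \tag{5}$$

**Proof** Let $S=N(v)\setminus N_r(v)$, and let $\rho(I)$ be the sum of $\lambda_u$ over the available vertices $u\in S$. Thus $\rho\le K\Lambda$. We have
$$a_{k+1}\le\sum_{u\in N(v)}\Pr(u\in I,\ X=k+1).$$
Use (1) for $u\in N_r(v)\setminus N_R(v)$, and use (3) with $\varphi=1_{X=k+1}$ for the other $u$. This gives
$$a_{k+1}\le\mathbf E[\rho;X=k]+p|N_r(v)\setminus N_R(v)|+\sum_{u\in N_R(v)}\lambda_u\Pr(U_u,\ X=k)+\frac1\Lambda. \tag{6}$$

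By (3) we also have $\sum_{u\in N(v)}\lambda_uf_u\le K+1$. Since $\Pr(U_u)=f_u+m_u$, it follows that $\sum_{u\in N(v)}\lambda_u\Pr(U_u)\le2K$ for large $\Delta$. Apply Lemma 3.3 to each removed clique in $N_R(v)$, with $x_u=\lambda_u/(p\Lambda)$. We obtain
$$\sum_{u\in N_R(v)}\lambda_u\Pr(U_u,\ X=k)\le\frac{2Ka_k}{\kappa}+\frac K\Lambda. \tag{7}$$

It remains to bound the first term of (6). Let $\rho_2(I)$ be the sum of $\lambda_u\lambda_w$ over ordered pairs of distinct, non-adjacent, available vertices of $S$. Equivalently,
$$\rho_2(I)=\sum_{u\in S\text{ available}}\lambda_u\,\rho(I+u).$$
So (3), with $\varphi=\rho1_{X=k+1}$, gives
$$\mathbf E[\rho_2;X=k]\le(k+1)\mathbf E\rho+K\le2K(K+1)+K\le3K^2.$$

Fix $I$ with $\rho>0$. Draw $r$ available vertices of $S$ independently, with probabilities $\lambda_u/\rho$. They cannot form a light $r$-clique. So the sample contains a repetition, a non-adjacent pair or a heavy $s$-clique. There are at most $\delta\Delta^s$ heavy $s$-cliques in $S$, and hence
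$$1\le\frac{r^2}2\cdot\frac{\rho_2+\Delta(p\Lambda)^2}{\rho^2}+\delta\Big(\frac{rK\Lambda}\rho\Big)^s.$$
One of the two terms is at least $1/2$. For $\Delta$ large and $\delta$ small, either case gives $\rho^2\le r^2\rho_2+1$. Thus $\mathbf E[\rho^2;X=k]\le4K^2r^2$, and the Cauchy–Schwarz inequality gives
$$\mathbf E[\rho;X=k]\le2Kr\sqrt{a_k}.$$
With (6) and (7), this proves (5). □

**Proof of Proposition 2.1** Suppose that the proposition fails for some $\eta>0$. For each positive integer $\nu$ take a counterexample $(G_\nu,\Delta_\nu,\gamma_\nu,\theta_\nu)$ to the statement with $B_0=\nu$.

Let $\beta_\nu(r)\in[0,K]$ be the average of $p|N_r(v)|$ over the vertices of $G_\nu$. Pass to a subsequence along which $\beta_\nu(r)\to\beta(r)$ for every $r$. The sequence $\beta(r)$ is nonincreasing, and so has a limit $\beta(\infty)$.

We choose constants in the following order. None of them depends on $\nu$.

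1. Put $\alpha_{2K}=1/(4K)$. For $k=2K-1,\dots,0$ in turn, choose $r_k>s$ and then $\alpha_k\in(0,\alpha_{k+1}]$ such that
$$\beta(r_k)-\beta(\infty)<\frac{\eta\,\alpha_{k+1}}{18K},\qquad 2K(r_k+\kappa^{-1})\sqrt{\alpha_k}\le\frac{\alpha_{k+1}}3.$$
2. Put $\Lambda=\lceil6K/\alpha_0\rceil$.
3. Choose $T\ge1$ with $K\Lambda^2\sqrt{2/T}\le\eta/3$.
4. Choose $R$ at least as large as every $r_k$ and the constant $R_0$ of Lemma 3.4.

Now take $\nu$ large in the subsequence. Run the chain on $G_\nu$ to the time $t$ given by Lemma 3.1. Call a vertex $v$ *typical* if
$$e_v\le p,\qquad\sum_{u\in N(v)}e_u\le\frac1\Lambda,\qquad p|N_{r_k}(v)\setminus N_R(v)|\le\frac{\alpha_{k+1}}3\quad(0\le k<2K).$$

By Lemma 3.1 and Markov's inequality, each of the first two conditions fails for at most a fraction $\eta/3$ of the vertices. Since $\beta(R)\ge\beta(\infty)$, for large $\nu$ we have
$$\beta_\nu(r_k)-\beta_\nu(R)<\frac{\eta\,\alpha_{k+1}}{18K}.$$
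So each of the other $2K$ conditions fails for at most a fraction $\eta/(6K)$. All but a fraction $\eta$ of the vertices are therefore typical.

Let $v$ be typical. By (5) with $r=r_k$, the inequality $a_k<\alpha_k$ implies $a_{k+1}<\alpha_{k+1}$. If $a_0<\alpha_0$, then $a_k<1/(4K)$ for all $k<2K$, and so $\Pr(X\ge2K)>1/2$. This is impossible, because $\mathbf EX\le p\Delta\le K$. Hence $a_0\ge\alpha_0$, and for large $\nu$,
$$f_v=a_0-m_v\ge\alpha_0/2.$$

Suppose that also $\theta_v=1$ and $m_v<(1-\epsilon)p$. Then $\lambda_v=p\Lambda$, and so
$$3Kp\le\lambda_vf_v\le p+e_v\le2p,$$
which is false. Thus no typical vertex has both properties. Since $\Lambda,T\le\nu$ for large $\nu$, this contradicts the choice of $G_\nu$. □
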